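# The $C^{2/3}$ Noise Floor of Saturating Receivers under Poisson Releases: A Rate-Averaged Bound for Any Geometry and Its Attainment in Flow Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In molecular communication, molecules compete for the finitely many receptors of a saturating receiver. We determine how small the noise of such a receiver can be. We use the exact stochastic model on an arbitrary finite network of compartments, with $C$ receptors, reversible binding and full inter-symbol interference. Single molecules are released at Poisson times, and the noise is the mean variance of the number of bound receptors given these times.

First, in every geometry, the mean response to one additional molecule determines the noise up to a factor of two. Second, let $\Gamma=\sum_r p_r^2(1-p_r)$, where $p_r$ is the occupancy of receptor $r$. In every geometry with $\Gamma\ge27$, the noise averaged over release rates in a window of relative width $3\Gamma^{-1/3}$ is at least $\Gamma^{2/3}/600$. Third, the exponent is sharp. In long lossless ducts with drift, transverse mixing, sufficiently fast transport, and $\Gamma$ and $C$ proportional to the length, the noise has exact order $C^{2/3}$. The binomial model predicts order $C$. These ducts may be inhomogeneous and may allow backward diffusion.

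## I. Introduction

In molecular communication (MC), a receiver typically detects molecules through receptors on its surface. The chemical synapse is the standard natural example, and a receptor-lined microfluidic channel is a standard synthetic one. Since a receptor holds only one molecule, the receiver saturates. Its mean output is then nonlinear in the input, and its binding events are statistically dependent.

Lotter, Schäfer, Zeitler and Schober [1] observed that this competition invalidates both usual noise models, that of independent molecules and that of independent receptors. For an isolated release, they derived an approximate hypergeometric law from the dependence of the mean signal on the number of molecules. Its variance is smaller than that of either binomial model. For strong inter-symbol interference (ISI), they retained the model of independent receptors.

A later master equation model [2] includes degradation and represents space by a time-dependent mean binding rate. Independent receptors remain a common assumption in detector design [3]–[5]. Physical limits such as that of [6] concern a different problem, the estimation of a concentration by time averaging.

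The work [1] raises two general questions. Can the noise really be read off from the mean response? And how far below the binomial value can it be pushed if the geometry and the kinetics are ours to choose?

We answer both for single molecules released at Poisson times, with ISI and rebinding included.

1. In any geometry, the noise lies between one half of and the whole of an explicit functional of the mean impulse response (Theorem 1).
2. If a fixed fraction of the receptors have occupancies bounded away from 0 and 1, no geometry has noise of smaller order than $C^{2/3}$. This bound holds on average over a window of release rates that shrinks as $C$ grows (Theorem 2).
3. The order $C^{2/3}$ is attained by a general class of lossless ducts with drift, transverse mixing and fast transport (Theorem 3). In these ducts, we also obtain a sliding-window model for the total number of molecules under modulated inputs of nearly constant mean rate (Theorem 4).

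The exponent $2/3$ is that of the Kardar–Parisi–Zhang (KPZ) class. Coupling proofs of it are known for Hammersley's process [7], nearest-neighbor exclusion [8], and certain totally asymmetric zero-range processes [9]. Related results cover finite-range exclusion in the Laplace transform sense [10], certain interacting diffusions [11], and lattice growth models [12]. A homogeneous row of receptors under instantaneous one-way flow is a continuous-time limit of the stochastic six-vertex model [13].

From [7]–[9] we take second-class particles, the comparison of nearby densities, and a change of measure. The use of convexity to control a conditional mean is close to [11]. These works concern one-dimensional or planar models. Theorem 2 assumes no spatial structure, and Theorem 3 assumes neither translation invariance nor that molecules keep their order. In place of an ordering argument, we prove an inequality for compositions of random monotone maps and iterate it over length scales.

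Section II gives the model. Section III treats arbitrary geometries, Section IV treats flow channels, and Section V concludes. The proofs are in the Appendix.

## II. System Model

### A. Assumptions

**A1) Channel.** Space is a finite set $\mathcal X$ of compartments. Solute molecules move as independent copies of a continuous-time Markov chain. From every compartment, this chain is eventually removed by degradation, uptake or outflow.

**A2) Receiver.** Each receptor $r\in\mathcal R$, $|\mathcal R|=C$, lies in a compartment $x_r$. While $r$ is free, each solute molecule in $x_r$ binds to it at rate $k_r^+$. A bound molecule returns to $x_r$ at rate $k_r^->0$.

**A3) Transmitter.** Single molecules are released at the times of a Poisson process on $\mathbb R$ of rate $\lambda$. Their initial compartments are independent and identically distributed.

A1 and A2 describe the reaction-diffusion master equation. They include compartment models, of any resolution, of the cuboid synapse of [1] with individual receptors.

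### B. Received Signal and Noise

Let $\mathcal V=\mathcal X\cup\mathcal R$, and let $\eta_t(W)$ be the number of molecules in $W\subseteq\mathcal V$ at time $t$. At the observation time $0$, the received signal is $I=\eta_0(\mathcal R)$. We also write $S=\eta_0(\mathcal X)$ and $N=I+S$.

The transmit signal is the point process $\xi$ of the ages of all past releases. Let $A(s)$ count the ages in $(0,s)$. The **noise** is
$$
\sigma_W^2(\lambda)=\mathrm E\operatorname{Var}\big(\eta_0(W)\mid\xi\big).
$$
The **impulse response** $h_W(s)$ is the increase of $\mathrm E\eta_0(W)$ caused by one additional release of age $s$. We put $m_W(\lambda)=\mathrm E\eta_0(W)$. The subscripts $I$ and $N$ stand for $\mathcal R$ and $\mathcal V$.

Let $g_x$ be the mean time that a released molecule spends in $x$ in the absence of receptors. We discard compartments with $g_x=0$ and define
$$
\rho_r=\frac{k_r^+g_{x_r}}{k_r^-},\qquad p_r=\frac{\lambda\rho_r}{1+\lambda\rho_r},\qquad \Gamma=\sum_r p_r^2(1-p_r).
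$$

### C. Construction by Priorities

Each receptor has a Poisson clock of rate $k_r^-$. Each molecule has an independent *itinerary*. This is a free trajectory together with binding attempts, which occur at rate $k_r^+$ while it is in $x_r$. Each molecule also has a *mark* $\theta>0$. Release times and marks form a Poisson process of unit intensity.

Smaller marks have priority. A molecule that attempts a receptor held by a smaller mark moves on. Otherwise it takes the receptor and evicts the holder, if there is one. It resumes its itinerary when the clock rings or when it is evicted.

An eviction changes no occupation number, and itineraries are memoryless. Hence the molecules with marks at most $\lambda$ realize A1–A3. For the same reason, the law of the occupation numbers given the release times is the same for every priority order chosen independently of the clocks and itineraries.

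A molecule of mark $\theta$ that attempts $r$ at time $s$ resumes at time
$$
\inf\{s'>s:\ \text{at time } s',\ r \text{ rings or is held by a mark below }\theta\}.
$$
For a piece $\gamma$ of an itinerary, let $f_\gamma^\theta(s)$ be its finishing time when it is started at time $s$. This *passage map* is a composition of the maps above and translations. Therefore,
$$
f_\gamma^\theta(s)\ \text{is right-continuous and nondecreasing in } s,\ \text{and nonincreasing in }\theta. \tag{1}
$$

In particular, a molecule's lifetime is at most its *lone lifetime*, given by $f^0_\gamma$, which has finite mean. For bounded marks and given the clocks, the number of lone lifetime intervals covering a fixed time is Poisson with finite mean. By ergodicity, there are arbitrarily early uncovered times. Starting empty at these times defines the stationary system.

A **probe** is one additional molecule of lowest priority. It does not affect the others, so $h_W(s)$ is the probability that it is in $W$ at age $s$. We denote its lifetime by $T=T^\lambda$. Thus $h_N(s)=\mathrm P(T>s)$.

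### D. Steady State

For a distribution $\nu$ on $\mathcal X$, let $g_x^\nu$ and $h_W^\nu$ denote $g_x$ and $h_W$ for a molecule started from $\nu$. Put $\omega_v=g^\nu_x/g_x$ when $v$ is the compartment $x$ or a receptor in it.

**Lemma 1.** *The variables $\eta_0(v)$ are independent. They are Poisson with mean $\lambda g_x$ for compartments and Bernoulli with mean $p_r$ for receptors. For $t\ge0$,*
$$
\sum_{v\in\mathcal V}\omega_v\operatorname{Cov}\big(\eta_0(v),\eta_t(W)\big)=\lambda\int_t^\infty h_W^\nu(s)\,ds, \tag{2}
$$
*and every covariance in this sum is nonnegative.*

*Proof:* See Appendix A.

Product laws of this kind are classical [14]. Taking $t=0$ and the release distribution for $\nu$ gives
$$
\operatorname{Var}\eta_0(W)=\lambda m_W'(\lambda)=\lambda\int_0^\infty h_W(s)\,ds. \tag{3}
$$

## III. Statistical Signal Model for Arbitrary Geometries

### A. Noise and Mean Response

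Define
$$
\Psi_W(\lambda)=\lambda\int_0^\infty h_W(s)\big(1-h_W(s)\big)\,ds .
$$

**Theorem 1.** *Under A1–A3, for every $W\subseteq\mathcal V$,*
$$
\eta_0(W)=m_W(\lambda)+\int_0^\infty h_W(s)\big(\xi(ds)-\lambda\,ds\big)+R_W,\qquad \mathrm ER_W^2=\Psi_W(\lambda), \tag{4}
$$
*and*
$$
\tfrac12\Psi_W(\lambda)\le\sigma_W^2(\lambda)\le\Psi_W(\lambda). \tag{5}
$$

*Proof:* See Appendix B.

*Remark 1.* Independent molecules with impulse response $h_W$ would have noise exactly $\Psi_W$. Up to a factor of two, competition therefore affects the noise only by changing the impulse response. Moreover, no nonlinear predictor of the received signal from the transmit signal has less than half the mean square error of (4).

### B. The Noise Floor

**Theorem 2.** *Assume A1–A3. Let $\Gamma\ge27$ be evaluated at the rate $\lambda$, and put $\delta=\Gamma^{-1/3}$. Then*
$$
\frac1{3\delta\lambda}\int_\lambda^{(1+3\delta)\lambda}\sigma_I^2(\theta)\,d\theta\ \ge\ \frac{\Gamma^{2/3}}{600}.
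$$

*Proof:* See Appendix C.

*Remark 2.* The bound is uniform in the dimension, the flow, the degradation, the receptor placement and all rate constants. If a fixed fraction of the occupancies are bounded away from 0 and 1, then $\Gamma$ is of order $C$.

*Remark 3.* The mechanism is as follows. By Theorem 1, a receiver with little noise essentially counts the releases whose ages lie in some set. Saturation forces this set to shrink as the rate increases. The additional molecules must then alter the contribution of those already present, and this cannot happen without noise.

## IV. Flow Channels

### A. Ducts

A *duct of length $L$* assigns to each compartment, and to its receptors, a level in $\{0,\dots,L-1\}$. Molecules are released at level $0$, and a jump raises the level by at most one. Removal occurs only from level $L-1$ and counts as entering level $L$.

The *entry state* at a level is the compartment in which an itinerary first reaches that level. The *cost* of a piece of itinerary is its duration plus its number of attempts. For a constant $B\ge2$, we require the following from every possible entry state at every level $z<L$.

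**D1) Drift.** The cost $c$ up to entering level $z+1$ satisfies $\mathrm Ee^{c/B}\le B$. Also, $k_r^-\ge1/B$ for all $r$.

**D2) Limited backflow.** The expected total cost subsequently incurred below level $z$ is at most $B$.

**D3) Transverse mixing.** If $z<L-1$, the laws of the entry state at $z+1$ from any two entry states at $z$ have total variation distance at most $1-1/B$.

From now on, $K$ denotes a positive constant that depends only on $B$ and may change from line to line. Subscripts $n$ and $\varepsilon$ indicate further dependence.

### B. Attaining the Floor

**Theorem 3.** *Assume A1–A3, D1–D3 and $1/B\le\lambda\le B$. Then*
$$
\operatorname{Var}T\le KL^{4/3},\qquad \sigma_N^2\le KL^{2/3},\qquad |\sigma_I-\sigma_N|\le\sqrt{\mathrm ES}.
$$
*If also $\Gamma\ge L/B$ and $L\ge K$, then*
$$
\operatorname{Var}T\ge L^{4/3}/K,\qquad \sigma_N^2\ge L^{2/3}/K.
$$
*If, in addition, $C\le BL$ and $\mathrm ES\le L^{2/3}/K$, then*
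$$
C^{2/3}/K\le\sigma_I^2(\lambda)\le KC^{2/3}.
$$

*Proof:* See Appendices D and E.

*Remark 4.* The assumptions can be met together. Take a lattice duct with a fixed finite connected cross-section and between one and a fixed number of receptors per level. Let the nearest-neighbor jump rates, binding rates and unbinding rates vary arbitrarily between two positive constants. Let each forward rate exceed the backward rate from the same compartment by a fixed factor.

Comparison with a biased random walk gives D1 and D2. A transverse path of bounded length followed by a forward jump gives D3. All $g_x$ lie between two positive constants, so $\Gamma$, $C$ and $L$ have the same order.

Multiplying all jump and binding rates by $\Lambda\ge1$ preserves D1–D3 and every $p_r$, and it makes $\mathrm ES$ of order $L/\Lambda$. Thus a sufficiently large multiple of $L^{1/3}$ suffices for $\Lambda$. In particular, the exponent in Theorem 2 cannot be increased.

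*Remark 5.* Both independence models have the wrong exponent here. The binomial receptor model gives noise of order $C$. For independent molecules in a homogeneous one-lane duct without backward jumps, $T$ is a sum of $L$ independent terms, and $\sigma_N^2$ has order $C^{1/2}$. The total variance of $I$ is indeed of order $C$, by Lemma 1, but all except a fraction of order $C^{-1/3}$ is explained by the transmit signal.

### C. Modulated Transmit Signals

We now allow deterministic release times before time $0$, including bursts. For infinitely many releases, the law of $N$ is the increasing limit of the laws for truncated inputs.

**Theorem 4.** *Assume A1, A2, D1–D3, $1/B\le\lambda\le B$ and $L\ge K$, with initial compartments as in A3. Put $t=m_N'(\lambda)$. For a deterministic transmit signal, let*
$$
u=\sup_{s\ge0}\Big(\big|A(s)-A(t)-\lambda(s-t)\big|-L^{-1/3}|s-t|\Big).
$$
*Then*
$$
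\mathrm E\Big(N-A(t)-\sum_rp_r^2\Big)^2\le K\big(L^{2/3}+u^2\big).
$$

*Proof:* See Appendix F.

*Remark 6.* The duct thus counts the releases in a sliding window of length $t$, up to a known offset. The error is $O(L^{1/3})$, for example, for periodic bursts of at most $L^{1/3}$ molecules at mean rate $\lambda$.

## V. Conclusion

For single molecules released at Poisson times, the mean impulse response determines the noise of a saturating receiver up to a factor of two. When a fixed fraction of the receptors are partly occupied, the least possible order of the noise, averaged over a narrow window of rates, is $C^{2/3}$. Ducts with drift, transverse mixing and fast transport attain this order.

We have not removed the average over rates in arbitrary geometries, and the constants are far from optimized. A single large release, the setting of the hypergeometric model in [1], is not covered. The limiting noise distribution in ducts also remains to be identified.

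## Appendix

We use two standard identities. The *Mecke formula* states that
$$
\mathrm E\sum_{x\in\Pi}\psi(x,\Pi\setminus\{x\})=\int\mathrm E\psi(x,\Pi)\,\mu(dx)
$$
for a Poisson process $\Pi$ of intensity $\mu$ and $\psi\ge0$. The *mass transport principle* states that $\mathrm E\mu([0,1)\times\mathbb R)=\mathrm E\mu(\mathbb R\times[0,1))$ for a random measure $\mu$ whose law is invariant under diagonal shifts. It includes Little's law: the mean number of stationary random intervals covering a point equals their rate times their mean length.

### A. Proof of Lemma 1

Release, transport and removal preserve the product of Poisson laws. Each binding reaction satisfies detailed balance, since $k_r^+\lambda g_{x_r}(1-p_r)=k_r^-p_r$. This proves the product form.

Add a Poisson stream of rate $\varepsilon$, initial law $\nu$ and lower priority, and switch it off at time $0$. Then $\eta_0$ has the product law with $\lambda g+\varepsilon g^\nu$ in place of $\lambda g$. Differentiating this law shows that the derivative of $\mathrm E\eta_t(W)$ at $\varepsilon=0$ is the left side of (2) divided by $\lambda$.

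By the Mecke formula, the increase of $\mathrm E\eta_t(W)$ is also
$$
\varepsilon\int_t^\infty\mathrm P(\text{an added molecule is in }W\text{ at age }s)\,ds.
$$
As $\varepsilon\to0$, the probability that this molecule meets another added molecule tends to zero. The integrand thus tends to $h_W^\nu(s)$, and it is dominated by the tail of the lone lifetime. This proves (2).

Finally, $\mathrm E[\eta_t(W)\mid\eta_0]$ is increasing in $\eta_0$, as is seen by adding a molecule of lowest priority. The covariances are therefore nonnegative under the product law. ∎

### B. Proof of Theorem 1

Write $h=h_W$. The Mecke formula gives
$$
\operatorname{Cov}\Big(\eta_0(W),\int\varphi\,d\xi\Big)=\lambda\int\varphi h. \tag{6}
$$
Taking $\varphi=h$ and using (3) proves (4).

Let $F(\xi)=\mathrm E[\eta_0(W)\mid\xi]$, and let $\mathcal D_sF$ be its increment when a release of age $s$ is added. This is the conditional probability that a probe is in $W$. Hence $0\le\mathcal D_sF\le1$ and $\mathrm E\mathcal D_sF=h(s)$.

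The Fock space identity [15, Theorem 1.1] states that every square-integrable Poisson functional satisfies
$$
\operatorname{Var}F=\sum_{k\ge1}c_k,\qquad c_k=\frac{\lambda^k}{k!}\int\big(\mathrm E\mathcal D_{s_1}\cdots\mathcal D_{s_k}F\big)^2\,ds_1\cdots ds_k .
$$
Here $c_1=\lambda\int h^2$. Applying the identity to $\mathcal D_sF$ and integrating over $s$ gives
$$
\sum_{k\ge1}kc_k=\lambda\int\mathrm E(\mathcal D_sF)^2\,ds\le\lambda\int h.
$$
Thus $c_1\le\operatorname{Var}F\le\frac12(c_1+\lambda\int h)$. By (3), $\sigma_W^2=\lambda\int h-\operatorname{Var}F$, and (5) follows. ∎

For later use, (3) and (6) give $\mathrm ET=m_N'(\lambda)$ and, for $t\ge0$,
$$
\operatorname{Var}\big(A(t)-N\big)=\lambda\,\mathrm E|T-t|. \tag{7}
$$
Also, $\Psi_N=\frac\lambda2\mathrm E|T-T'|$ for an independent copy $T'$. Therefore,
$$
\tfrac\lambda4\mathrm E|T-\mathrm ET|\le\sigma_N^2\le\lambda\,\mathrm E|T-\mathrm ET|. \tag{8}
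$$

### C. Proof of Theorem 2

By Lemma 1, $m_I''(\theta)=m_N''(\theta)=-2\sum_r\rho_r^2(1+\theta\rho_r)^{-3}$. Hence
$$
\frac{\Gamma}{4\lambda^2}\le-m_I''(\theta)\le\frac{2\Gamma}{\lambda^2},\qquad\lambda\le\theta\le2\lambda. \tag{9}
$$

Note that $3\delta\le1$. Suppose that the theorem fails. By (5), the average of $\Psi_I$ over the window is below $\Gamma^{2/3}/300$. Choose $\lambda_1$ in its first third and $\lambda_2$ in its last third with $\Psi_I(\lambda_i)\le\Gamma^{2/3}/100$.

Couple the rates by the marks. Let $I_i,h_i,\xi_i,R_i$ be the quantities in (4) at rate $\lambda_i$, and put
$$
Z=\int(h_1-h_2)(s)\big(\xi_1(ds)-\lambda_1\,ds\big),\qquad V=\mathrm EZ^2=\lambda_1\int(h_1-h_2)^2.
$$

*Lower bound on $\mathrm E|Z|$.* For $x,y\in[0,1]$,
$$
(x-y)^2\ge x-y-x(1-x)-y(1-y).
$$
Together with (3) and (9), this gives
$$
V\ge\lambda_1\big(m_I'(\lambda_1)-m_I'(\lambda_2)\big)-\Psi_I(\lambda_1)-\Psi_I(\lambda_2)\ge0.23\,\Gamma^{2/3}\ge1.
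$$
Since $|h_1-h_2|\le1$, we have $\mathrm EZ^4\le3V^2+V\le4V^2$. Hölder's inequality yields
$$
\mathrm E|Z|\ge V^{3/2}(\mathrm EZ^4)^{-1/2}\ge\tfrac12\sqrt V>0.23\,\Gamma^{1/3}.
$$

*Upper bound on $\mathrm E|Z|$.* The difference $I_2-I_1$ counts the bound molecules with marks in $(\lambda_1,\lambda_2]$. By the Mecke formula,
$$
Y:=\mathrm E[I_2-I_1\mid\xi_1]=\int_{\lambda_1}^{\lambda_2}\!\!\int_0^\infty\mathrm P(\text{a probe at rate }\theta\text{ of age }s\text{ is bound}\mid\xi_1)\,ds\,d\theta.
$$
A variable in $[0,1]$ with mean $h$ has mean absolute deviation at most $2h(1-h)$. Therefore,
$$
\mathrm E|Y-\mathrm EY|\le2\int_{\lambda_1}^{\lambda_2}\Psi_I(\theta)\frac{d\theta}\theta\le0.02\,\Gamma^{1/3}.
$$
Conditioning (4) at both rates on $\xi_1$ gives $Z=\mathrm E[R_2-R_1\mid\xi_1]-(Y-\mathrm EY)$. Hence
$$
\mathrm E|Z|\le(0.1+0.1+0.02)\,\Gamma^{1/3},
$$
which contradicts the lower bound. ∎

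### D. Compositions of Random Monotone Maps

Let $\mathcal E$ be a random environment whose law is invariant under time shifts. Let $\gamma_1,\gamma_2,\dots$ be auxiliary variables, independent of each other and of $\mathcal E$. A subscript $\gamma$ denotes averaging over the auxiliary variables with $\mathcal E$ fixed.

A *stationary map* is a nondecreasing function $f:\mathbb R\to\mathbb R$, determined by these data, such that shifting $\mathcal E$ in time translates its graph along the diagonal. Thus $f(x)-x$ has the law of $f(0)$. Put $\|f\|^2=\mathrm Ef(0)^2$, which we assume finite. The left- and right-continuous versions of $f$ agree almost surely at each fixed point, so they have the same norm.

Let $f^{-1}(y)=\inf\{x:f(x)\ge y\}$. For right-continuous $f$, the inequality $f(x)\ge y$ is equivalent to $x\ge f^{-1}(y)$. Thus $f^{-1}(0)$ has the law of $-f(0)$, and $\|f^{-1}\|=\|f\|$.

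Two bounds hold without any independence. For every random variable $Z$ and $0<\varepsilon\le1$,
$$
\|f_k\circ\dots\circ f_1\|^2\le k^2\sum_i\|f_i\|^2, \tag{10}
$$
$$
\|f(Z)-Z\|_2\le2\varepsilon\|Z\|_2+5\varepsilon^{-1/2}\|f\|. \tag{11}
$$
For (10), the composition at $0$ is at most $kx$ if $f_i((i-1)x)\le ix$ for all $i$. Apply a union bound, treat the lower tail in the same way, and integrate.

For (11), use monotonicity between the grid points $jx$, $|j|\le1/\varepsilon+1$. This gives
$$
\mathrm P(|f(Z)-Z|>2x)\le\mathrm P(\varepsilon|Z|>x)+5\varepsilon^{-1}\mathrm P(|f(0)|>x),
$$
and we integrate again.

Call $F$ *balanced* if, almost surely, $\mathrm E_\gamma F^{-1}(y)=y$ for all $y$.

**Lemma 2.** *Let $F_1,\dots,F_n$ be balanced right-continuous stationary maps, where $F_i$ depends only on $(\mathcal E,\gamma_i)$. Then*
$$
\|F_n\circ\dots\circ F_1\|^2\le4\sum_i\|F_i\|^2.
$$

*Proof.* Denote the left side by $V$. It is finite by (10). Put
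$$
\Phi_i=F_n\circ\dots\circ F_{i+1},\qquad H_i=\mathrm E_\gamma\Phi_i,\qquad \alpha_i(z)=\operatorname{Var}_\gamma F_i^{-1}(z).
$$
Given $\mathcal E$, the sequence $\Phi_n^{-1}(0),\dots,\Phi_0^{-1}(0)$ is a martingale. The map $\Phi_i^{-1}$ sends Lebesgue measure to $d\Phi_i$. By mass transport,
$$
V=\sum_i\mathrm E\alpha_i\big(\Phi_i^{-1}(0)\big)=\sum_i\mathrm E\int_{[0,1)}\alpha_i\,dH_i. \tag{12}
$$

Let $F'$ be a copy of $F=F_i$, independent of it given $\mathcal E$. Then
$$
c_i(x):=\operatorname{Cov}_\gamma\big(H_i(F(x)),F(x)\big)=\iint\mathrm P_\gamma\big(F'(x)<y\wedge z,\ F(x)\ge y\vee z\big)\,dy\,dH_i(z).
$$
The integral of this probability over $x$ is
$$
\mathrm E_\gamma\big(F'^{-1}(y\wedge z)-F^{-1}(y\vee z)\big)_+.
$$
By Jensen's inequality and balance, this is at least $\mathrm E_\gamma(F^{-1}(z)-y)_+$ for $y>z$, and at least $\mathrm E_\gamma(y-F^{-1}(z))_+$ for $y<z$. These lower bounds integrate over $y$ to $\alpha_i(z)/2$. Mass transport from $x$ to $z$ and (12) now give
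$$
V\le2\sum_i\mathrm Ec_i(0). \tag{13}
$$

Let $X_0=0$ and $X_i=F_i(X_{i-1})$. Given $\mathcal E$, the sequence $H_i(X_i)$ is a martingale ending at $X_n$. Balance implies that $F_i$, averaged over $\gamma_i$, preserves Lebesgue measure. By mass transport, the environment seen from $X_{i-1}$ therefore has the law of $\mathcal E$. It follows that
$$
\sum_i\mathrm E\operatorname{Var}_\gamma H_i(F_i(0))=\mathrm E\operatorname{Var}_\gamma X_n\le V.
$$
The Cauchy–Schwarz inequality in (13) gives $V\le2V^{1/2}(\sum_i\|F_i\|^2)^{1/2}$. ∎

We remove the balance assumption by passing to harmonic coordinates, a device from homogenization theory.

**Lemma 3.** *Let $f_1,\dots,f_n$ be right-continuous stationary maps, where $f_i$ depends only on $(\mathcal E,\gamma_i)$. If $\|f_i\|\le v$ and $\|\mathrm E_\gamma f_i^{-1}\|\le D$ for all $i$, then*
$$
\|f_n\circ\dots\circ f_1\|\le21\sqrt n\,v+K_nD.
$$

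*Proof.* Let $M_0$ be the identity and $M_i=\mathrm E_\gamma[f_1^{-1}\circ\dots\circ f_i^{-1}]$. These maps are left-continuous, and
$$
M_i=\mathrm E_\gamma[M_{i-1}\circ f_i^{-1}]. \tag{14}
$$
Put $Z_i=0$, $Z_{k-1}=f_k^{-1}(Z_k)$ and $d_k=\mathrm E_\gamma f_k^{-1}$. Since $Z_k$ does not depend on $\gamma_k$,
$$
M_i(0)=\sum_{k=1}^i\mathrm E_\gamma[d_k(Z_k)-Z_k].
$$
By (10), $\|Z_k\|_2\le n^{3/2}v$. Hence (11) with $\varepsilon=1/(2n^{5/2})$ gives $\|M_i\|\le v':=v+K_nD$.

Let $\mu_i=dM_i$ and $Q_i(x)=\sup\{y:M_i(y)\le x\}$. Adjoin to $\gamma_i$ an independent uniform variable $\beta_i\in(0,1)$, and set $\widetilde M_i(y)=M_i(y)+\beta_i\mu_i\{y\}$. Let $F_i$ be the right-continuous version of
$$
\widetilde M_i\circ f_i\circ Q_{i-1}.
$$

The map $Q_{i-1}$ sends Lebesgue measure to $\mu_{i-1}$. By (14), $f_i$ sends $\mu_{i-1}$ to $\mu_i$ on average. Finally, $\widetilde M_i$ sends $\mu_i$ to Lebesgue measure on average. So $F_i$ preserves Lebesgue measure on average, and $\mathrm E_\gamma F_i^{-1}(y)-y$ does not depend on $y$.

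Since $Q_i\circ\widetilde M_i$ is the identity $\mu_i$-almost everywhere,
$$
Q_i\circ F_i=f_i\circ Q_{i-1}\quad\text{almost everywhere}. \tag{15}
$$
The inequality $Q_i(x)\ge y$ is equivalent to $x\ge M_i(y)$. Thus (15) gives $F_i^{-1}(M_i(0))=M_{i-1}(f_i^{-1}(0))$. Its average is $M_i(0)$ by (14), so $F_i$ is balanced.

Because Lebesgue measure is preserved on average, (15) may be iterated. This gives $f_n\circ\dots\circ f_1=Q_n\circ F_n\circ\dots\circ F_1$ almost everywhere, and hence almost surely at $0$ by stationarity. By (10), $\|F_i\|^2\le27v'^2$. Lemma 2 and (10) bound the squared norm of the composition by $4(1+108n)v'^2\le21^2nv'^2$. ∎

### E. Proof of Theorem 3

The environment $\mathcal E$ now consists of the clocks and the molecules with marks at most $\lambda$. All rates $\theta$ below lie in $[\lambda/2,2\lambda]$.

For $0\le a\le b\le L$, take an independent itinerary and its piece between the entries to levels $a$ and $b$. We call this a *reference piece* and denote its passage map by $f_{ab}^\theta$. Let $m_{ab}(\theta)$ be the mean number of molecules at levels in $[a,b)$. Put
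$$
t_{ab}=m_{ab}'(\lambda),\qquad v_{ab}=\|f_{ab}^\lambda-t_{ab}\|.
$$
We shall prove $v_{ab}\le K(b-a)^{2/3}$.

#### 1) Preliminary estimates

Each attempt delays a molecule at most until the next ring. By D1, the time $\tau$ needed from entering $a$ to entering $b$ satisfies
$$
\mathrm E\big[e^{\tau/K}\mid\text{the past at entry to }a\big]\le B^{b-a} \tag{16}
$$
for every mark. By D2, the expected time spent below a level after entering it is at most $K$.

Let $\nu_a$ be the law of the entry state at level $a<L$. For $\nu=\nu_a$, we have $\omega_v=1$ at all levels at least $a$. By (2) with $t=0$, a probe started from $\nu_a$ spends a mean time $m_{ab}'(\theta)$ at levels in $[a,b)$. Lemma 1 also gives $|m_{ab}''|\le2m_{ab}'/\theta$. Consequently,
$$
|\mathrm Ef_{ab}^\theta(0)-m_{ab}'(\theta)|\le K,\qquad m_{ab}'+|m_{ab}''|\le K(b-a). \tag{17}
$$

Let $U_a$ be the set of sites below level $a$. For $t\ge0$, let $A_t$ count the releases in $(0,t]$. At rate $\theta$, define
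$$
G_{ab}^\theta(t)=A_t+\eta_0(U_a)-\eta_t(U_b).
$$
Its mean is $\theta t-m_{ab}(\theta)$. If unreleased molecules are assigned level $-1$, each molecule contributes
$$
\mathbf 1\{\text{level at time }t\ge b\}-\mathbf 1\{\text{level at time }0\ge a\}.
$$

By (2), (3) and (6), $\operatorname{Cov}(A_t+\eta_0(\mathcal V),\eta_t(U_b))=\operatorname{Var}\eta_0(U_b)$. Expanding the variance gives an identity of the type in [8], [16]:
$$
\operatorname{Var}G_{ab}^\theta(t)=\theta\big(t-m_{ab}'(\theta)\big)+2\operatorname{Cov}\big(\eta_0(\mathcal V\setminus U_a),\eta_t(U_b)\big).
$$
By Lemma 1 with $\nu=\nu_a$, the last covariance is at most $\theta\,\mathrm E(f_{ab}^\theta(0)-t)_++K$. With (17), we obtain
$$
\operatorname{Var}G_{ab}^\theta(t)\le K\big(\mathrm E|f_{ab}^\theta(0)-t|+1\big). \tag{18}
$$

#### 2) Passage maps are nearly balanced

**Lemma 4.** *For $a<b$ and $0<\varepsilon<1$,*
$$
\|\mathrm E_\gamma(f_{ab}^\lambda-t_{ab})^{-1}\|\le2\varepsilon v_{ab}+K_\varepsilon(b-a)^{2/3}.
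$$

*Proof.* Write $\ell=b-a$, $t=t_{ab}$, $v=v_{ab}$ and $\zeta=(f_{ab}^\lambda)^{-1}(t)$. Then $\|\zeta\|_2=v\le K\ell$, and we must bound $\|\mathrm E_\gamma\zeta\|_2$. We may assume that $\ell$ is large.

Put $w=\lceil\sqrt\ell\rceil$ and $a'=\max(a-w,0)$. Fix $x$ with $\ell^{2/3}\le x\le\lambda\ell/2$, and let $\delta=x/\ell$. Call an event *exceptional* if its probability is at most
$$
K_\varepsilon\big(\ell^2x^{-3}+v\ell^2x^{-4}\big). \tag{19}
$$
This includes events of probability at most $K/x$.

Consider one of the two bands of marks $(\lambda-\delta,\lambda]$ and $(\lambda,\lambda+\delta]$. For a molecule $j$ in the band, let $\theta_j$ be its mark, and let $s_j$ and $t_j$ be its entry times to $a'$ and $b$. The times $s_j$ are stationary with rate $\delta$. Define
$$
\Delta=\sum_j\big(\mathbf 1\{t_j<t\}-\mathbf 1\{s_j<0\}\big),\qquad J(y)=\sum_j\big(\mathbf 1\{s_j<y\}-\mathbf 1\{s_j<0\}\big).
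$$

*Step 1: counting the band.* We show that, outside an exceptional event,
$$
|\Delta|\le K\delta x,\qquad |J(y)-\delta y|\le\delta(2x+\varepsilon|y|)\quad\text{for all }y. \tag{20}
$$

The variable $\Delta$ is the difference of $G_{a'b}^\theta(t)$ at the two ends of the band, up to two corrections. Each correction counts band molecules that have entered a level but are below it at a fixed time. By Little's law, it has mean at most $K\delta$, so it exceeds $\delta x$ only exceptionally.

By (17), the difference of the two values of $G$ has mean of modulus at most $K(\delta w+\delta^2\ell)\le K\delta x$. By (10) and (16), $\|f_{a'b}^\lambda-t\|\le2v+Kw$. By (1) and (17), for $|\theta-\lambda|\le\delta$,
$$
\mathrm E|f_{a'b}^\theta(0)-f_{a'b}^\lambda(0)|=|\mathrm Ef_{a'b}^\theta(0)-\mathrm Ef_{a'b}^\lambda(0)|\le Kx.
$$
Thus (18) bounds both variances by $K(v+x)$. Chebyshev's inequality at the threshold $\delta x=x^2/\ell$ proves the first part of (20).

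The same argument for $G_{a'a'}^\theta$, with stationarity for negative $y$, gives
$$
\mathrm P\big(|J(y)-\delta y|>\varepsilon\delta|y|/3\big)\le\frac{K_\varepsilon}{\delta^2|y|},\qquad|y|\ge x.
$$
Summing over $y=\pm x(1+\varepsilon/3)^k$, $k\ge0$, gives at most $K_\varepsilon\ell^2/x^3$. Monotonicity of $J$ between these points proves the second part.

*Step 2: replacing itineraries.* Couple the piece of the itinerary of $j$ between $a$ and $b$ with a reference piece $\tilde\gamma_j$, independently for different $j$. If $a'>0$, D3 lets us choose $\tilde\gamma_j$ independent of the itinerary up to entering $a'$, with conditional mismatch probability at most $(1-1/B)^w$. If $a'=0$, we use the piece itself, since $s_j$ is then the release time.

Let $\tilde f_j$ be the passage map of $\tilde\gamma_j$ at mark $\theta_j$. Call $j$ *good* if the pieces agree and its passage from $a'$ to $a$ takes at most $w'=Kw$. By (16), we can choose this constant so that the conditional probability of being bad is at most $2e^{-w/K}$. For good $j$, (1) gives
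$$
\mathbf 1\{\tilde f_j(s_j+w')<t\}\le\mathbf 1\{t_j<t\}\le\mathbf 1\{\tilde f_j(s_j)<t\}. \tag{21}
$$

A bad $j$ can violate (21) only if $s_j<t\le\max(t_j,\tilde f_j(s_j+w'))$. The length of this interval has conditional second moment at most $K\ell^2$. By Little's law and Cauchy–Schwarz, the mean number of violations is at most $K\delta\ell e^{-w/K}\le K\delta$. Only exceptionally are there more than $\delta x$.

*Step 3: averaging over itineraries.* Put $q^\theta(s)=\mathrm P_\gamma(f_{ab}^\theta(s)<t)$, where only the reference piece is averaged. For $e\in\{0,w'\}$, consider
$$
\sum_j\Big(\mathbf 1\{\tilde f_j(s_j+e)<t\}-q^{\theta_j}(s_j+e)\Big). \tag{22}
$$
Condition on all release times and marks, the clocks, the data of marks below $\theta_j$, and $s_j$. This determines the terms with smaller marks, while $\tilde\gamma_j$ retains its law. The terms of (22) are therefore centered and orthogonal.

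The conditional variance of term $j$ is at most the conditional probability that $s_j+e<t\le\tilde f_j(s_j+e)$. By Little's law, (22) has second moment at most $K\delta\ell=Kx$. Its modulus therefore exceeds $\delta x$ only exceptionally.

*Step 4: monotonicity in the mark.* We have $q^\lambda(s)=\mathrm P_\gamma(s<\zeta)$, and $q^\theta$ is nondecreasing in $\theta$ by (1). Outside an exceptional event, Steps 2 and 3 give
$$
\Delta\ge\mathrm E_\gamma J(\zeta-w')-2\delta x\quad\text{for the upper band},
$$
$$
\Delta\le\mathrm E_\gamma J(\zeta)+2\delta x\quad\text{for the lower band}.
$$
Insert (20) and divide by $\delta$. We obtain
$$
Y:=\big(|\mathrm E_\gamma\zeta|-\varepsilon\mathrm E_\gamma|\zeta|\big)_+\le Kx
$$
outside an event of probability at most (19). The variable $Y$ does not depend on $x$.

*Step 5: integration.* Since $Y\le\mathrm E_\gamma|\zeta|$, Jensen's inequality and (16) give $\mathrm E(Y-K\ell)_+^2\le K$. By monotonicity of tails, the bound (19) extends to $x\le K\ell$ after enlarging its constant. Integrating from $\ell^{2/3}$ gives
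$$
\mathrm EY^2\le K_\varepsilon\big(\ell^{4/3}+v\ell^{2/3}\big).
$$
Hence $\|Y\|_2\le\varepsilon v+K_\varepsilon\ell^{2/3}$. The lemma follows from $\|\mathrm E_\gamma\zeta\|_2\le\varepsilon v+\|Y\|_2$. ∎

#### 3) Iteration over length scales

Let $\Theta=\max_{a<b}v_{ab}/(b-a)^{2/3}$, which is finite. Fix an integer $n$ with
$$
(42\sqrt n+1)(2/n)^{2/3}\le\tfrac12.
$$
Consider an interval $[a,b]$ of large length $\ell$. Put $z_i=a+\lfloor i\ell/n\rfloor$ and $w=\lceil\sqrt\ell\rceil$. Divide the interval into gaps $[z_{i-1},z_{i-1}+w]$ and blocks $[z_{i-1}+w,z_i]$. Each block has length at most $2\ell/n$.

By D3, the pieces of an itinerary in the blocks can be coupled successively with independent reference pieces. Let $\tilde f_1,\dots,\tilde f_n$ be their passage maps at rate $\lambda$. Except with probability $2ne^{-w/K}$, all pieces agree and every gap takes time at most $w'=Kw$. On this event, (1) places $f_{ab}^\lambda(0)$ between the values at $0$ of the composition of the maps $\tilde f_i$ and the composition of the maps $\tilde f_i(\cdot+w')$.

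Both compositions can be centered by deterministic translations between their factors. These translations preserve stationarity and the norms of the centered factors. In each case they add up to within $Knw$ of $t_{ab}$, by (17).

Apply Lemmas 3 and 4 to both compositions, with $v=\Theta(2\ell/n)^{2/3}$. By (16) and Cauchy–Schwarz, the excluded event contributes at most $K_n$. Thus
$$
v_{ab}\le(42\sqrt n+K_n\varepsilon)\,\Theta\,(2\ell/n)^{2/3}+K_nK_\varepsilon\ell^{2/3}.
$$
Choose $\varepsilon$ with $K_n\varepsilon\le1$. Intervals of bounded length are covered by $v_{ab}\le K\ell$. We conclude that $\Theta\le\Theta/2+K$.

In particular, $\operatorname{Var}T=v_{0L}^2\le KL^{4/3}$, and (8) bounds $\sigma_N^2$. Since $S$ is Poisson, the triangle inequality gives $|\sigma_I-\sigma_N|\le\sqrt{\mathrm ES}$. Replacing $B$ by $2B$ gives the same bounds at all rates in $[\lambda/2,2\lambda]$.

#### 4) The lower bound at a fixed rate

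Assume $\Gamma\ge L/B$. Let $\delta=ML^{-1/3}\le1$, with $M$ to be chosen. Put
$$
\lambda'=(1+\delta)\lambda,\qquad t=m_N'(\lambda),\qquad t'=m_N'(\lambda'),\qquad G=A(t)-N.
$$
By (9), raising the rate to $\lambda'$ at all ages increases $\mathrm EG$ by at least $\delta^2\Gamma/8$.

Make this change in two stages. First raise the rate only at ages in $(t',t)$, and call the resulting law $\mathrm P^*$. Then add the remaining molecules at lower priority.

In the second stage, a molecule of age above $t$ cannot increase $G$. A molecule of age $s<t'$ increases $G$ only if it has been removed. Moving it to the lowest priority can only speed it up. By the Mecke formula, its removal probability is thus at most $\mathrm P(T^{\lambda'}\le s)$. The second stage contributes at most $\lambda\delta\,\mathrm E(t'-T^{\lambda'})_+\le K\delta L^{2/3}$. For a sufficiently large $M$ depending only on $B$,
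$$
\mathrm E^*G-\mathrm EG\ge\delta^2\Gamma/8-K\delta L^{2/3}\ge L^{1/3}.
$$

By (9), the likelihood ratio of the release processes under $\mathrm P^*$ and $\mathrm P$ has second moment
$$
\exp\big(\lambda\delta^2(t-t')\big)\le\exp(2\delta^3\Gamma)\le K,
$$
where we used $\Gamma\le\lambda m_N'(\lambda)\le KL$. Cauchy–Schwarz gives $\operatorname{Var}G\ge L^{2/3}/K$.

By (7), $\mathrm E|T-\mathrm ET|\ge L^{2/3}/K$. This proves the lower bound on $\operatorname{Var}T$, and (8) proves that on $\sigma_N^2$. The last assertion of the theorem follows from $|\sigma_I-\sigma_N|\le\sqrt{\mathrm ES}$ and $L/B\le\Gamma\le C\le BL$. ∎

### F. Proof of Theorem 4

Write $N[A]$ for the number of molecules under the input $A$, and put
$$
G[A]=N[A]-A(t)-\sum_rp_r^2.
$$

*Comparison of inputs.* Give one molecule the lowest priority. Adding it raises $N$ by zero or one. By (1), releasing it later, but before time $0$, can only raise $N$. Consequently, for every integer $k\ge0$,
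$$
A\le A'+k\quad\Longrightarrow\quad N[A]\le N[A']+k\ \text{ in stochastic order}. \tag{23}
$$
Indeed, delete the $k$ youngest releases of $A$, move the others forward in time to the corresponding releases of $A'$, and add those still missing. Infinite inputs follow by truncation.

*Poisson inputs with nearly constant rate.* Let $\delta=2L^{-1/3}\le\lambda/2$. We claim that every Poisson input $A'$ with intensity between $\lambda-\delta$ and $\lambda+\delta$ satisfies
$$
\mathrm EG[A']^2\le KL^{2/3}. \tag{24}
$$
By Theorem 3 and (17), $\mathrm E(T^{\lambda\pm\delta}-t)^2\le KL^{4/3}$. Also, $m_N(\lambda)-\lambda t=\sum_rp_r^2$. At the constant rate $\lambda-\delta$, the mean of $G$ is therefore $O(\delta^2L)$, and (7) proves (24).

Add the remaining molecules of $A'$ at lower priority. This changes $G$ by $Y-X$. Here $X$ counts the added molecules of age below $t$ that have been removed, and $Y$ counts those of age above $t$ that remain.

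As in Appendix E.4, an added molecule of age $s$ has been removed with probability at most $\mathrm P(T^{\lambda+\delta}\le s)$. Count ages in $(t-y,t)$ separately, and apply Markov's inequality to the rest. This gives
$$
\mathrm P(X>6\delta y)\le\mathrm P\big(\operatorname{Poisson}(2\delta y)>4\delta y\big)+y^{-1}\mathrm E(t-y-T^{\lambda+\delta})_+.
$$
Integration yields $\mathrm EX^2\le K+K\delta^2L^{4/3}\le KL^{2/3}$. An added molecule remains with probability at most $\mathrm P(T^{\lambda-\delta}>s)$, so the same argument bounds $\mathrm EY^2$. This proves (24).

*The given input.* Let $A^+$ be Poisson with rate $\lambda-\delta$ at ages below $t$ and $\lambda+\delta$ at ages above $t$. Apply (23) conditionally on $A^+$, with $k=\sup_s(A(s)-A^+(s))\ge0$. Then $G[A]$ is stochastically at most $G[A^+]+Z$, where
$$
Z=\sup_{s\ge0}\Big(\big(A(s)-A(t)\big)-\big(A^+(s)-A^+(t)\big)\Big)\ge0.
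$$

By the definition of $u$, $Z-u$ is at most the larger of two suprema, one on each side of $t$. Each is the supremum of a centered Poisson process, or of its negative, with added drift $-\delta/2$. The exponential martingale bound gives $\mathrm P(Z>u+y)\le2e^{-\delta y/K}$. Hence $\mathrm EZ^2\le K(u^2+L^{2/3})$.

With (24), this bounds the second moment of the positive part of $G[A]$. For the negative part, interchange the two rates to obtain $A^-$, and apply (23) to $A^-\le A+k$. ∎
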